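# Adaptive Recruitment under Noncompliance: Unbiased Efficient Estimation and the Value of Each Wave

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the average treatment effect (ATE) in encouragement experiments where compliance varies arbitrarily with the covariates and may approach zero. We show that adapting whom to enroll changes the attainable rate in a way that adapting the instrument cannot. If the inverse compliance score has a bounded $p$-th moment, the minimax root mean squared error with $B$ waves of recruitment and $n$ expected participants is $n^{-\min\{1/2,\,s_B/(1+s_B)\}}$, where $s_B=\sum_{b=1}^B(p/2)^b$. The upper and lower bounds match up to constants, apart from a logarithm at $s_B=1$. Under a first moment, one, two and three waves give $n^{-1/3}$, $n^{-3/7}$ and $n^{-7/15}$, and $(1+o(1))\log_2\log n$ waves are necessary and sufficient for $n^{-1/2}$. We also introduce BRIV, a sequential design that replaces each participant who departs from the recommendation by new participants with the same covariates. Its estimator is exactly unbiased and never divides by an estimate of compliance. It attains the efficiency bound over all recruitment and assignment policies without smoothness or nuisance rate conditions, and its basic version has a nonasymptotic confidence sequence.

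## 1 Introduction

When treatment can be assigned, randomization alone gives an unbiased, root-$n$ estimator of the ATE. Regression models serve only to reduce its variance. Noncompliance removes this guarantee. The ATE becomes an average of ratios whose denominator, the compliance score $g(X)$, is unknown.

Oprescu, Cho and Kallus [1] developed adaptive instrument assignment for this problem. Their estimator, AMRIV, divides by an estimate of $g$. Its analysis needs $g$ bounded away from zero and a product of nuisance errors of order $o_p(n^{-1/2})$, and its confidence sequences are asymptotic. In their semi-synthetic study some compliance scores are near zero, and they report a smaller gain from adaptivity.

This paper asks whether design can restore the lost guarantee, and how much adaptivity that takes. No instrument policy can do it. It becomes possible when the experimenter may **recruit more participants from a given site, cohort or covariate stratum** after seeing how earlier ones responded. The simplest rule is the following. Randomize the recommendation by a fair coin, and whenever a participant does not follow it, enroll two more from the same stratum. Each initial participant then leads to $1/g(X)$ enrollments on average, so the design itself performs the inverse compliance weighting.

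Our contributions are as follows.

- We determine the **minimax rate for every number of recruitment waves** (Theorem 4), uniformly over weak instruments. Under a first moment, each additional wave improves the exponent and no fixed number reaches root-$n$.
- We derive the **efficiency bound over all recruitment and assignment policies** (Theorem 1). It is finite when $E[1/g]<\infty$, whereas the bound in [1] involves $E[1/g^2]$.
- We introduce **BRIV** (**B**ranching **R**ecruitment for **I**nstrumental **V**ariables). It is exactly unbiased and attains this bound with learners that are merely consistent (Theorem 2).
- We give a **finite-sample confidence sequence** that needs no lower bound on compliance beyond $g>0$ (Theorem 3).

## 2 Related Work

**Adaptive Designs for the ATE.** With direct assignment, efficiency is attained by two-stage designs [3] and by sequential ones [4, 5]. Armstrong [6] and Li and Simchi-Levi [7] give lower bounds over adaptive designs. Kato et al. [8] also optimize the covariate distribution of participants. Our recruitment model is essentially theirs, and Theorem 1 is the noncompliance analogue of their bound. These results concern a fixed population. Theorem 4 shows that under noncompliance, two stages are not enough uniformly over populations.

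**Design with Instruments.** Besides [1], instrument assignment is optimized in [9, 10]. Screening out noncompliers [11] and weighting by compliance [12] improve precision for complier effects. The population ATE calls for more effort where compliance is low. Its irregularity when $g$ approaches zero resembles that of inverse propensity weighting [13].

**Unbiased Estimation of Ratios.** Unbiased IV estimation is impossible with an unrestricted first stage [14]. Andrews and Armstrong [15] achieve it in a Gaussian model with known first-stage sign, with infinite variance. Our stopping rule is a form of inverse sampling [16, 17], and [18] gives other unbiased estimators of a reciprocal. What we add is that a rule of this kind also produces the efficient allocation across strata.

**Multilevel Sampling and Limited Adaptivity.** Our finite-wave designs use multilevel Monte Carlo [19] and randomized truncation [20]. Lee and Valiant [21] estimate mixtures of coins by adaptive sampling. Hierarchies in the number of rounds are known for batched bandits [22, 23] and for finding biased coins [24]. We know of no earlier such hierarchy for ATE estimation under noncompliance.

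## 3 Background and Setup

A unit has covariates $X\in\mathbb R^d$, potential treatments $A(0),A(1)\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[0,1]$, with joint law $P$. Put
$$g(x)=E[A(1)-A(0)\mid X=x],\qquad \delta(x)=E[Y(1)-Y(0)\mid X=x],\qquad \tau=E[\delta(X)].$$
The compliance score $g$ is written $\delta^A$ in [1].

**Assumption 1 (Valid Encouragement).** Assigning instrument $Z=z$ reveals $A=A(z)$ and $Y=Y(A)$. Moreover, $g(X)>0$ almost surely.

**Assumption 2 (Unconfounded Compliance [2, 1]).** $Y(1)-Y(0)\perp A(1)-A(0)\mid X$.

Both assumptions hold throughout. They imply
$$E[Y\mid Z=1,x]-E[Y\mid Z=0,x]=g(x)\delta(x).\tag{1}$$
Hence $\beta(x)=E[Y-\delta(x)A\mid Z=z,x]$ does not depend on $z$. Let $\sigma_z^2(x)=\operatorname{Var}(Y-\delta(x)A\mid Z=z,x)$. Then $|\beta|\le2$ and $\sigma_z\le1$.

**Designs.** The experimenter sees i.i.d. covariate *profiles* $X_1,X_2,\dots$ at no cost. Each step uses the past and external randomization to select a profile $X_t$ and an instrument value. It then enrolls a fresh participant from $P(\cdot\mid X=X_t)$. A design has *budget* $n$ if its expected enrollment is at most $n$ under every law being considered.

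A **$B$-wave design** enrolls in at most $B$ waves. The finite list of profiles for each wave, with multiplicities, is fixed before that wave begins. Instruments may still adapt after every participant. We write $B=\infty$ for unrestricted designs. The protocol of [1] is the one-wave design with one participant at each of $X_1,\dots,X_n$.

**Remark 1 (Approximate Matches).** Our upper bounds use only (1), $|\delta|\le1$, $g>0$ and moments of $1/g$. Suppose that participants can be recruited only from the cell $C$ of a fixed partition containing the profile. Then (1) holds with $g_C=E[g\mid C]$ and $\delta_C=E[g\delta\mid C]/g_C$, and $E[g_C^{-p}]\le E[g^{-p}]$ by Jensen's inequality. The guarantees therefore hold for $E[\delta_C]$, which differs from $\tau$ by at most the average within-cell oscillation of $\delta$.

**Notation.** We omit the argument $x$ when it is clear. Under fair-coin assignment, define
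$$D=(2Z-1)(2A-1),\qquad R=(2Z-1)(2Y-1).$$
Then $D\in\{-1,1\}$, $|R|\le1$, $E[D\mid x]=g$ and $E[R\mid x]=g\delta$.

## 4 Efficiency Bounds and Optimal Recruitment

We first record that some nuisance condition is unavoidable when only the instrument adapts. The argument is in the spirit of Robins and Ritov [25].

**Proposition 1 (Limits of Instrument Adaptation).** In the protocol of [1], for every $n$, instrument policy and estimator, the worst-case mean squared error over laws with $g\ge1/2$ is at least $1/256$.

For general designs the benchmark is
$$V_\star=\left(E\left[\frac{\sigma_0(X)+\sigma_1(X)}{g(X)}\right]\right)^2 .$$
As in [1], efficiency refers to the nonparametric model for the observed data, in which $\tau$ is the average of the conditional Wald ratio given by (1).

**Theorem 1 (Efficiency Bound over All Designs).** For every $V<V_\star$ there is a smooth family of observed-data laws $P_\theta$, with $P_0$ induced by $P$, such that any sequence of designs with budget $n$ and estimators $\hat\tau_n$ satisfies
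$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta|\le c/\sqrt n} n\,E_\theta(\hat\tau_n-\tau(P_\theta))^2\ge V .$$

Both results are proved in Appendix B.

**Comparison with Instrument Adaptation.** Let $\varsigma=(\sigma_0+\sigma_1)/g$. The optimized bound in [1] is
$$E[\varsigma^2]+\operatorname{Var}\delta(X)=V_\star+\operatorname{Var}\varsigma(X)+\operatorname{Var}\delta(X).$$
Free profiles remove the last term. Enrolling in proportion to $\varsigma(x)$ removes the middle one, which can be infinite. The difficulty is that this allocation involves $1/g$, which is hardest to learn where it is largest.

**Illustration.** Let $g(X)$ have density $2u$ on $(0,1]$, and let $Y(0)=Y(1)$ be an independent fair coin. The bound in [1] is infinite, while $V_\star=4$. By Lemma 1 below, the two-for-one rule has variance times expected enrollment exactly equal to $4$.

## 5 Branching Recruitment

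### 5.1 Replacing Participants Who Do Not Comply

Fix a profile $x$, an assignment probability $\pi\in(0,1)$, and working values $\hat\delta,\hat\beta$. A *family* at $x$ starts with one open slot. While a slot is open, fill it with a new participant and draw $Z_i\sim\mathrm{Bern}(\pi)$. Let $w_i=Z_i/\pi+(1-Z_i)/(1-\pi)$.

If $A_i=Z_i$, open no new slots. Otherwise open $\lfloor w_i\rfloor$ or $\lceil w_i\rceil$ slots, chosen at random to have mean $w_i$. Let $N$ be the final size of the family, and define
$$U=\sum_{i=1}^N(2Z_i-1)\,w_i\,(Y_i-\hat\delta A_i-\hat\beta).\tag{2}$$

**Lemma 1 (Moments of a Family).** Let $\Delta=\delta(x)-\hat\delta$. Given $x$,
$$E[N]=1/g,\qquad E[U]=\Delta,\qquad \operatorname{Var}(U)=v/g,$$
where, for some $\vartheta\in[0,1/4]$,
$$v=\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}+\frac{(\beta-\hat\beta+(1-\pi)\Delta)^2}{\pi(1-\pi)}+\vartheta\Delta^2 .$$

The influence function of [2, 1] multiplies a single summand of (2) by an estimate of $1/g$. Here the number of summands replaces that estimate, and the second-order bias disappears.

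### 5.2 The BRIV Estimator

**Algorithm 1 (BRIV).** Fix a floor $\varepsilon\in(0,1)$ and let $\lambda_t=1/(2\log(t+2))$. For $t=1,\dots,T$:

1. From the history $\mathcal H_{t-1}$ of earlier rounds, form functions $\hat\delta_t\in[-1,1]$, $\hat\beta_t\in[-2,2]$ and $\hat\sigma_{0,t},\hat\sigma_{1,t}\in[\varepsilon,1]$.
2. Observe $X_t$ and evaluate these functions there. Set $\pi_t=\hat\sigma_{1,t}/(\hat\sigma_{0,t}+\hat\sigma_{1,t})$ and $q_t=\lambda_t(\hat\sigma_{0,t}+\hat\sigma_{1,t})$.
3. Draw $I_t\sim\mathrm{Bern}(q_t)$. If $I_t=1$, run a family at $X_t$ and compute its total $U_t$.
4. Set $\phi_t=\hat\delta_t(X_t)+I_tU_t/q_t$.

Return $\hat\tau_T=T^{-1}\sum_t\phi_t$. We write $n_T$ for the total enrollment.

The choice of $\pi_t$ is the allocation rule of [1]. The probability $q_t$ contains no factor $1/g$, because the branching supplies it.

The **basic design** takes $q_t=1$, $\pi_t=1/2$, $\hat\delta_t=0$ and $\hat\beta_t=1/2$. This is the two-for-one rule. Its estimator is the sum of $R$ over all participants, divided by $T$.

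## 6 Theoretical Guarantees

### 6.1 Unbiasedness, Efficiency and Sequential Inference

**Theorem 2 (Efficiency without Rate Conditions).** Suppose $E[1/g]<\infty$.

(a) For any learners, $\phi_t-\tau$ is a square-integrable martingale difference sequence. In particular $E[\hat\tau_T]=\tau$ for every $T$. The same holds for the basic design, which satisfies $E[n_T]\operatorname{Var}(\hat\tau_T)\le5(E[1/g])^2$.

(b) Let $\bar\sigma_z=\max(\sigma_z,\varepsilon)$. Suppose that $\hat\delta_t-\delta$, $\hat\beta_t-\beta$ and $\hat\sigma_{z,t}-\bar\sigma_z$, evaluated at $X_t$, tend to zero in probability. Then
$$E[n_T]\operatorname{Var}(\hat\tau_T)\to V_\varepsilon,\qquad \sqrt{E[n_T]}\,(\hat\tau_T-\tau)\xrightarrow{d}\mathcal N(0,V_\varepsilon),$$
where
$$V_\varepsilon=E\left[\frac{\bar\sigma_0+\bar\sigma_1}{g}\right]E\left[\frac{\sigma_0^2/\bar\sigma_0+\sigma_1^2/\bar\sigma_1}{g}\right].$$
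If $\sigma_0,\sigma_1\ge\varepsilon$, then $V_\varepsilon=V_\star$. In all cases $V_\varepsilon\to V_\star$ as $\varepsilon\to0$.

(c) With a pilot sample of negligible size, one choice of learners satisfies the hypothesis of (b) for every such $P$.

By Theorem 1, the condition $E[1/g]<\infty$ cannot be weakened when $\sigma_0+\sigma_1$ is bounded below. Valid inference does not require it.

**Theorem 3 (Nonasymptotic Confidence Sequence).** Under the basic design, let $v_T=1+T+4n_T$. For every $\alpha\in(0,1)$,
$$P\left(\forall T\ge1:\ |\hat\tau_T-\tau|\le\frac{\sqrt{v_T\log(v_T/\alpha^2)}}{T}\right)\ge1-\alpha .$$

When $E[1/g]<\infty$, we have $n_T/T\to E[1/g]$ almost surely, so the width is of order $E[1/g]\sqrt{\log(n_T)/n_T}$. Lemma 1 and both theorems are proved in Appendix C.

### 6.2 Minimax Rates with a Limited Number of Waves

A family can last many generations, while a field experiment may allow only a few waves. Our main theorem gives the cost of this restriction.

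For $p\in(0,2]$ and $\kappa\in(0,1/2]$, let $\mathcal P(p,\kappa)$ be the set of laws with
$$E[(\kappa/g(X))^p]\le2 .$$
Here $\kappa$ is the overall strength of the instrument, and $p$ controls the share of much weaker strata. Let $\mathcal R_B$ be the infimum of $\sup_{P\in\mathcal P(p,\kappa)}E_P(\hat\tau-\tau)^2$ over all estimators and all $B$-wave designs with integer budget $n$. Put
$$\nu=n\kappa^2,\qquad \rho=p/2,\qquad s_0=0,\qquad s_b=\rho+\rho^2+\dots+\rho^b .$$

**Theorem 4 (Minimax Rate with $B$ Waves).** Let $\nu\ge1$. For finite $B$ with $s_B\ne1$,
$$\mathcal R_B\asymp\nu^{-\min\left\{1,\ \frac{2s_B}{1+s_B}\right\}} .$$
If $s_B=1$, then $\nu^{-1}\lesssim\mathcal R_B\lesssim\nu^{-1}\log(2\nu)$. For unrestricted designs,
$$\mathcal R_\infty\asymp\nu^{-\min\{1,p\}}.$$
The constants depend only on $p$ and $B$.

Thus the moment threshold for the root-$n$ rate is $p=2$ with one wave, $p=\sqrt5-1$ with two, and $p\approx1.087$ with three. It decreases to $1$.

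**Corollary 1 (Waves Needed under a First Moment).** Let $p=1$. Then $\mathcal R_B\le C/\nu$ for an absolute constant $C$ whenever $B\ge1+\log_2\log_2(2\nu)$. Conversely, $\mathcal R_B=O(1/\nu)$ as $\nu\to\infty$ requires $B\ge(1-o(1))\log_2\log\nu$.

For $p=1$ and fixed $\kappa$, the minimax root mean squared errors are:

| Waves | 1 | 2 | 3 | $B$ | $\log_2\log n+O(1)$ |
|---|---|---|---|---|---|
| Error | $n^{-1/3}$ | $n^{-3/7}$ | $n^{-7/15}$ | $n^{-(2^B-1)/(2^{B+1}-1)}$ | $n^{-1/2}$ |

The one-wave lower bound covers every adaptive instrument policy. The hard populations behind the table have only $O(\sqrt n)$ equally likely strata for fixed $B$. The separation therefore does not depend on matching continuous covariates exactly.

**Intuition for the Exponent.** Take $\kappa\asymp1$. To reach error $\eta$, a design must learn about the weakest fraction $\eta$ of the population, where $g^2\approx\eta^{1/\rho}$. It must try about $1/\eta$ profiles, so it can afford $r=n\eta$ participants at each. After $k$ participants per profile, a fraction $k^{-\rho}$ of profiles cannot be distinguished from $g=0$. The next wave can spend $rk^\rho$ on each of these. After $B$ waves this reaches $r^{s_B/\rho}$, and equating it with $g^{-2}$ gives $\eta=n^{-s_B/(1+s_B)}$.

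The hierarchy requires that some participants take treatment without encouragement. Otherwise weak strata are much easier to recognize.

**Corollary 2 (One-Sided Noncompliance).** Restrict $\mathcal P(p,\kappa)$ to laws with $A(0)=0$. Every design has worst-case risk $\gtrsim\nu^{-\min\{1,p\}}$. Two waves attain this rate for $p\ne1$, and attain it within a factor $\log(2\nu)$ for $p=1$.

Appendix D proves the lower bounds of this section, and Appendix E proves the upper bounds.

## 7 Conclusion

Adaptive recruitment gives encouragement experiments the main guarantees of direct randomization: exact unbiasedness, efficiency without nuisance rates, and finite-sample sequential inference. Theorem 4 tells an experimenter how many waves the root-$n$ rate requires for a given tail of weak compliance. Limitations are discussed in Appendix F.

## Appendix A. Preliminaries

We use the following standard results.

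- **Wald's identities.** For bounded i.i.d. increments $e_i$ with mean $\mu$ and an integrable stopping time $N$, we have $E\sum_{i\le N}e_i=\mu E[N]$ and $E(\sum_{i\le N}(e_i-\mu))^2=\operatorname{Var}(e_1)E[N]$.
- **Van Trees' inequality [26].** Consider a smooth model with information $I(\theta)$ and a smooth prior $\Pi$ vanishing at the ends of its support. The Bayes risk for $\tau(\theta)$ is at least $(\int\tau'\,d\Pi)^2/(\int I\,d\Pi+I(\Pi))$.
- **Martingale CLT [27].** Suppose the summed conditional variances of a martingale difference array converge in probability to a constant $c$, and the Lindeberg condition holds. Then its sums converge in law to $\mathcal N(0,c)$.
- **Stone's theorem [28].** Nearest-neighbor regression on $\mathbb R^d$, with $k\to\infty$, $k/n\to0$ and random tie-breaking, is $L_2$-consistent for every law with bounded response.

**A Family of Stratum Laws.** For $g\in(0,1]$ and $\delta\in[0,1/2]$, define $\Gamma(g,\delta)$ as follows. A unit is a complier with probability $g$, and otherwise an always-taker or a never-taker with equal probability. With $W$ an independent uniform variable on $[0,1]$, set
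$$Y(a)=\mathbf 1\{W\le\tfrac12+a\delta\}\ \text{ for never-takers},\qquad Y(a)=\mathbf 1\{W\le\tfrac12+(a-1)\delta\}\ \text{ otherwise}.$$
The effect $Y(1)-Y(0)$ is $\mathrm{Bern}(\delta)$ for every type, so Assumptions 1 and 2 hold.

In either arm, $P(A=Z)=(1+g)/2$. The observed outcome is a fair coin except for compliers with $Z=0$. Thus, relative to $\delta=0$, the only change is that mass $g\delta$ moves from $(A,Y)=(0,1)$ to $(0,0)$ in arm $0$. Both cells have null probability at least $1/4$. Bounding KL by $\chi^2$, one observation in either arm satisfies
$$\mathrm{KL}\big(\Gamma(g,\delta)\,\|\,\Gamma(g,0)\big)\le8g^2\delta^2.\tag{3}$$
The *one-sided version* makes every noncomplier a never-taker. It also satisfies (3).

## Appendix B. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Take $K$ equally likely strata, and give each an independent random law $\Gamma(g,\delta)$. Under the first prior, $(g,\delta)$ is $(\frac12,\frac12)$ or $(1,0)$ with equal probability. Under the second it is $(\frac12,0)$ or $(1,\frac14)$.

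The law of $(A,Y)$ given $Z$ is affine in $(g,g\delta)$, and this pair has the same mean under both priors. The data therefore have the same law on the event that $X_1,\dots,X_n$ are distinct. As $K\to\infty$, the probability of this event tends to one, while $\tau$ converges in probability to $1/4$ and $1/8$ respectively. Any estimate has average squared distance at least $(1/16)^2$ from these two values. ∎

**Proof of Theorem 1.** Fix $\eta>0$. Keep the law of $X$ fixed, and multiply the law of $(A,Y)$ given $(z,x)$ by $1+\theta h$, where
$$h=\mathbf 1\{g\ge\eta\}\,(2z-1)\,\frac{Y-\delta A-\beta}{\max(\sigma_z,\eta)} .$$
Given $(z,x)$, the function $h$ has mean zero and second moment at most one, and $|h|\le2/\eta$. For small $|\theta|$, the perturbed compliance score is at least $\eta/2$ on $\{g\ge\eta\}$. So $\tau(\theta)$ is smooth, and the quotient rule gives
$$\tau'(0)=E\left[\frac{\mathbf 1\{g\ge\eta\}}{g}\sum_{z}\frac{\sigma_z^2}{\max(\sigma_z,\eta)}\right].$$
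This increases to $\sqrt{V_\star}$ as $\eta\downarrow0$. Choose $\eta$ with $\tau'(0)^2>V$.

Truncate the experiment at $k$ participants. Its likelihood ratio is the bounded polynomial $\prod_i(1+\theta h_i)$, because the design probabilities do not depend on $\theta$. The score increments $h_i/(1+\theta h_i)$ are martingale differences with conditional variance at most $(1-2|\theta|/\eta)^{-1}$. Hence $I(\theta)\le n/(1-2|\theta|/\eta)$ for every $k$.

Rescale a smooth prior to $[-c/\sqrt n,c/\sqrt n]$, so that its information is $nI_0/c^2$. Clip $\hat\tau_n$ to $[-2,2]$ and set it to zero if the experiment is cut short. Apply van Trees' inequality, and let $k\to\infty$ by bounded convergence. Then $n$ times the Bayes risk is at least $\tau'(0)^2/(1+I_0/c^2)-o(1)$. Let $n\to\infty$ and then $c\to\infty$. ∎

## Appendix C. Proofs of Lemma 1 and Theorems 2 and 3

**Proof of Lemma 1.** Let $L_i$ be the number of slots opened by participant $i$. Put $D_i=1-L_i$ and $S_k=\sum_{i\le k}D_i$. For $\pi=1/2$ this agrees with the earlier definition of $D$. Since
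$$E[L_i]=P(A=0\mid Z=1,x)+P(A=1\mid Z=0,x)=1-g,$$
we have $E[D_i]=g$.

There are $1-S_k$ open slots after $k$ participants. The steps are integers no larger than one, so $N=\inf\{k:S_k=1\}$ and $S_{N\wedge k}\le1$. Thus $gE[N\wedge k]\le1$ for all $k$, and $N$ is integrable. Wald's first identity gives $E[N]=1/g$.

Write $\xi_i=(2Z_i-1)w_i$. Checking the four values of $(Z_i,A_i)$ gives
$$1-w_i\mathbf 1\{A_i\ne Z_i\}=\xi_i(A_i-1+\pi).$$
So $D_i=\xi_i(A_i-1+\pi)+\zeta_i$, where the rounding error $\zeta_i$ has mean zero given $(Z_i,A_i,Y_i)$ and variance $\vartheta\le1/4$. Because $S_N=1$, we have $U-\Delta=\sum_{i\le N}e_i$ with
$$e_i=\xi_i(Y_i-\hat\delta A_i-\hat\beta)-\Delta D_i=\xi_i(Y_i-\delta A_i-\beta)+\xi_i\big(\beta-\hat\beta+(1-\pi)\Delta\big)-\Delta\zeta_i .$$
The three terms on the right are centered and uncorrelated, and their variances sum to $v$. Wald's identities finish the proof. ∎

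**Proof of Theorem 2.** Constants may depend on $\varepsilon$. Regard $U_t$ as defined even when $I_t=0$, and as conditionally independent of $I_t$.

(a) Since $\pi_t\in[\varepsilon/2,1-\varepsilon/2]$, Lemma 1 gives
$$E[U_t^2\mid X_t,\mathcal H_{t-1}]\le C/g(X_t),\qquad E[\phi_t\mid X_t,\mathcal H_{t-1}]=\delta(X_t).$$
This proves the martingale claim. In the basic design, $e_i=R_i-\delta D_i$ has $|e_i|\le2$. So $T\operatorname{Var}(\hat\tau_T)\le1+4E[1/g]\le5E[1/g]$, while $E[n_T]=TE[1/g]$.

(b) Let $c_1$ and $c_2$ be the first and second factors of $V_\varepsilon$. The expected enrollment in round $t$ is $\lambda_tE[(\hat\sigma_{0,t}+\hat\sigma_{1,t})/g]$. With $v$ and $\Delta$ as in Lemma 1,
$$\lambda_tE[(\phi_t-\tau)^2\mid\mathcal H_{t-1}]=E\left[\frac{v/g+\Delta^2}{\hat\sigma_{0,t}+\hat\sigma_{1,t}}\,\middle|\,\mathcal H_{t-1}\right]+O(\lambda_t).$$
Both integrands are at most $C/g(X_t)$, so they are uniformly integrable. By consistency, the expected enrollment is $\lambda_t(c_1+o(1))$ and the display converges to $c_2$ in $L_1$.

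We have $\sum_{t\le T}\lambda_t\sim T\lambda_T$ and $\sum_{t\le T}\lambda_t^{-1}\sim T/\lambda_T$. Therefore
$$E[n_T]\sim c_1T\lambda_T,\qquad T\lambda_T\operatorname{Var}(\hat\tau_T)\to c_2 .$$
Likewise, the conditional variances of the array $\sqrt{\lambda_T/T}\,(\phi_t-\tau)$ sum to $c_2+o_p(1)$.

It remains to check the Lindeberg condition at a level $\eta>0$. We have $|\phi_t-\tau|\le2+I_t|U_t|/q_t$ and $q_t\ge2\varepsilon\lambda_T$. For large $T$ the Lindeberg sum is therefore at most
$$\frac2\varepsilon\,\sup_tE\big[U_t^2\,\mathbf 1\{|U_t|\ge K_T\}\big],\qquad K_T=\varepsilon\eta\sqrt{T\lambda_T}\to\infty .$$
Given the profile and the past, Hoeffding's inequality gives $P(N>k)\le P(S_k\le0)\le e^{-ckg^2}$. Since $|U_t|\le CN$, the conditional fourth moment of $U_t$ is at most a finite function $\psi(g)$ that does not depend on $t$. The supremum is then at most $E\min\{C/g,\psi(g)/K_T^2\}$, which tends to zero by dominated convergence. The martingale CLT applies. Dominated convergence also gives $V_\varepsilon\to V_\star$.

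(c) Whenever $t$ is a perfect square, enroll one extra participant at a fresh profile with a fair coin. This yields an i.i.d. sample of size at most $\sqrt T=o(T\lambda_T)$. By Stone's theorem, the conditional means of $A,Y,AY,Y^2$ in each arm can be estimated consistently. Where $g>0$, the values $\delta,\beta,\bar\sigma_z$ are continuous functions of these means. The clipped plug-in estimates therefore converge in probability. ∎

**Proof of Theorem 3.** Reveal the experiment one step at a time. Each step is either a new profile or a new participant, and which it is depends only on the past. Define processes $(M,Q)$ starting at zero. A profile adds $\delta(X_t)-\tau$ to $M$ and $1$ to $Q$. A participant adds $R_i-\delta(X_t)D_i$ to $M$ and $4$ to $Q$.

The increments of $M$ are conditionally centered, with ranges of length at most $2$ and $4$. By Hoeffding's lemma, $\exp(uM-u^2Q/2)$ is a supermartingale for every real $u$. Averaging over $u\sim\mathcal N(0,1)$, as in the normal mixture method [29], gives the supermartingale
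$$(1+Q)^{-1/2}\exp\{M^2/(2(1+Q))\}.$$
By Ville's inequality it stays below $1/\alpha$ with probability at least $1-\alpha$. Each family ends almost surely, with $\sum_iD_i=1$. At the end of family $T$ we therefore have $M=T(\hat\tau_T-\tau)$ and $1+Q=v_T$. ∎

## Appendix D. Lower Bounds in Theorem 4 and Corollaries 1 and 2

### D.1 Unrestricted Designs

Consider two pairs of laws in $\mathcal P(p,\kappa)$.

- There is one stratum, with law $\Gamma(\kappa,\delta)$ and $\delta\in\{0,\nu^{-1/2}/4\}$.
- A stratum of mass $\nu^{-\rho}$ has law $\Gamma(n^{-1/2},\delta)$ with $\delta\in\{0,1/4\}$. The rest of the population has law $\Gamma(\kappa,0)$.

By (3) and the chain rule, any design with budget $n$ has KL divergence at most $1/2$ within either pair. Pinsker's inequality bounds the total variation by $1/2$. The ATEs differ by $\nu^{-1/2}/4$ and $\nu^{-\rho}/4$ respectively. Le Cam's two-point bound gives
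$$\mathcal R_B\ge\mathcal R_\infty\ge c\max\{\nu^{-1},\nu^{-p}\}.$$
The one-sided versions of these laws give the lower bound in Corollary 2.

### D.2 Finitely Many Waves

Write $s=s_B$. We prove that, for an absolute constant $c>0$,
$$\mathcal R_B\ge c\,B^{-8}\,\nu^{-2s/(1+s)}.\tag{4}$$
The construction hides the treatment effect in the weakest of $B+1$ kinds of strata. Each wave can rule out only one of the other kinds.

**Step 1: The prior.** Set $\gamma=1/(100B)$ and define $r>1$ by $r^{1+s}=300\nu/\gamma^3$. For $0\le b\le B$ let
$$g_b=\kappa r^{-s_b/p},\qquad m_b=b\gamma^2/g_b^2 .$$
Let $u_b=\gamma r^{-s_b}$ for $b\ge1$, and let $u_0=1-\sum_{b\ge1}u_b\ge\gamma$. Since $s_{b+1}/\rho=1+s_b$, we have
$$m_bg_b^2\le\gamma,\qquad m_{b+1}-m_b\ge\frac{\gamma^2}{g_{b+1}^2},\qquad g_{b+1}^2\,\frac{u_B}{u_b}\le\kappa^2r^{-1-s}.\tag{5}$$

Take $K=\lceil400/u_B\rceil$ equally likely strata. Give each stratum $x$ an independent label $\theta_x$, equal to $b$ with probability $u_b$. Under hypothesis $0$, stratum $x$ has law $\Gamma(g_{\theta_x},0)$. Hypothesis $1$ is the same, except that strata with label $B$ have $\delta=1/4$.

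Label $0$ contributes at most $1$ to the population mean of $(\kappa/g)^p$. The other labels contribute $B\gamma=0.01$ in expectation. By Markov's inequality, the population lies in $\mathcal P(p,\kappa)$ with probability at least $0.99$. Under hypothesis $0$, $\tau=0$. Under hypothesis $1$, Chebyshev's inequality gives $\tau\ge u_B/8$ with probability at least $0.99$.

Fix a $B$-wave design with budget $n$. Halt it before any wave that would take total enrollment above $\bar n=100n$. For populations in the class, this happens with probability at most $0.01$. Let $Q_0,Q_1$ be the joint laws of labels and data for the halted design.

**Step 2: A likelihood ratio bound.** Let $N_b$ be the total enrollment in label-$B$ strata during the first $b$ waves. Fix $b<B$. Under $Q_0$ the outcomes are independent fair coins. The likelihood ratio of label $B$ to label $b$ for stratum $x$, after wave $b$, is therefore
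$$\Lambda_x=\prod_{i\text{ in }x}\frac{1+g_BD_i}{1+g_bD_i},$$
where $D_i=(2Z_i-1)(2A_i-1)$. This holds for any instrument policy.

Let $n_x$ count the participants in this product, and put $M_x=\sum_{i\text{ in }x}(D_i-g_B)$. We have $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, and $g_B\le g_b\le1/2$. Hence
$$\log\Lambda_x\le(g_B-g_b)(M_x+g_Bn_x)+g_b^2n_x\le g_b|M_x|+g_b^2n_x .$$

Given the labels, each label-$B$ participant increases $\sum_{x:\theta_x=B}M_x^2$ by at most one in conditional expectation. Stop at the end of wave $b$ or after $\lfloor m_b\rfloor$ such participants, whichever comes first. The stopped sum has mean at most $m_b$, so
$$Q_0\Big(N_b\le m_b,\ \max_{x:\theta_x=B}g_b|M_x|>1\Big)\le m_bg_b^2\le\gamma .$$
Let $G_b$ be the event that $N_b\le m_b$ and $\Lambda_x\le3$ for every label-$B$ stratum. Since $e^{1+\gamma}<3$,
$$Q_0(\{N_b\le m_b\}\setminus G_b)\le\gamma.\tag{6}$$

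**Step 3: One more wave.** The design probabilities do not depend on the labels. By Bayes' rule, the posterior probability of $\theta_x=B$ after wave $b$ is at most $\Lambda_xu_B/u_b$. Let $n'_x$ be the enrollment from stratum $x$ in wave $b+1$. Both $n'_x$ and $\Lambda_x$ are determined before that wave starts. Therefore
$$E_0[(N_{b+1}-N_b)\mathbf 1_{G_b}]\le\sum_xE_0\big[n'_x\mathbf 1\{\Lambda_x\le3\}\mathbf 1\{\theta_x=B\}\big]\le3\bar n\,\frac{u_B}{u_b}.$$
Markov's inequality and (5) give
$$Q_0(G_b,\ N_{b+1}>m_{b+1})\le\frac{3\bar n\kappa^2r^{-1-s}}{\gamma^2}=\gamma.\tag{7}$$
Since $N_0=m_0=0$, summing (6) and (7) over $b<B$ yields $Q_0(N_B>m_B)\le2B\gamma=0.02$.

**Step 4: Testing.** Stop the experiment just before its label-$B$ enrollment would exceed $m_B$. By (3), the two stopped laws have KL divergence at most $m_Bg_B^2/2\le0.005$, even with the labels revealed. Their total variation is at most $0.05$. With Step 3, this gives $\mathrm{TV}(Q_0,Q_1)\le0.07$.

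The test $\mathbf 1\{\hat\tau\ge u_B/16\}$, defined arbitrarily after a halt, thus has error probabilities summing to at least $0.93$. Discard the events that the population is outside the class, that the design is halted, and that $\tau<u_B/8$ under hypothesis $1$. Together these cost at most $0.05$ across the two hypotheses.

So under one hypothesis, with probability at least $0.44$, the population is in the class and the original estimator errs by at least $u_B/16$. Hence $\mathcal R_B\ge0.44(u_B/16)^2$. Substituting $u_B=\gamma(300\nu/\gamma^3)^{-s/(1+s)}$ proves (4).

For $p=1$ we have $s=1-2^{-B}$, and (4) reads $\nu\mathcal R_B\ge cB^{-8}\nu^{1/(2^{B+1}-1)}$. If the left side is bounded, then $\log\nu\le2^{B+1}(C+8\log B)$. This is the lower bound in Corollary 1. ∎

## Appendix E. Upper Bounds in Theorem 4 and Corollaries 1 and 2

If $\nu$ is bounded by a constant, $\hat\tau=0$ suffices. We therefore assume that $\nu$ is large.

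### E.1 Unrestricted Designs

For $p\ge1$ we have $\mathcal P(p,\kappa)\subset\mathcal P(1,\kappa)$, so assume $p\le1$. Run the basic design, capping each family at $N'=N\wedge n$, and let $U'=\sum_{i\le N'}R_i$. Condition first on the profile.

*Bias.* Wald's second identity gives $\operatorname{Var}N=(1-g^2)/g^3$, so $E[N^2]\le2/g^3$. Using $(N-n)_+\le N^2/(4n)$,
$$|E[U']-\delta|\le gE(N-n)_+\le\min\{1,(ng^2)^{-1}\}\le(ng^2)^{-\rho}.$$
The average over profiles is at most $2\nu^{-\rho}$.

*Second moment.* Let $O_i=1-S_i$ be the number of open slots. Before time $N$, the conditional drift of $O_i^2$ is $1-2gO_i\le1$. So $E[O_{N'}^2]\le1+E[N']$. Since
$$U'=\sum_{i\le N'}(R_i-\delta D_i)+\delta(1-O_{N'}),$$
we obtain $E[U'^2]\le21E[N']$.

*Enrollment.* Coupling with a symmetric walk gives $P(N>i)\le\binom{i}{\lfloor i/2\rfloor}2^{-i}\le(i+1)^{-1/2}$. Hence
$$E[N']\le\min\{1/g,2\sqrt n\}\le2g^{-p}n^{(1-p)/2}.$$
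The average over profiles is at most $\mu=4\sqrt n\,\nu^{-\rho}$.

Averaging $\lfloor n/\mu\rfloor$ families respects the budget and gives variance $\lesssim\mu^2/n=16\nu^{-p}$. Thus $\mathcal R_\infty\lesssim\nu^{-p}$.

### E.2 A Multilevel Estimator

The next lemma splits $\delta(x)$ into pieces that can each be estimated from a sample of fixed size.

**Lemma 2.** For each integer $m\ge1$ there is a statistic $F_m$ of $10m$ fair-coin participants at $x$ such that
$$E[F_m\mid x]=\delta\big[(1-g^2)^{m-1}-(1-g^2)^{2m-1}\big],\qquad E[F_m^2\mid x]\le2e(1+mg^2)^2e^{-mg^2}.$$

*Proof.* Among $4k$ signs $D_i$, let $\ell$ be the number equal to $+1$. Using falling factorials, define
$$H_k=4^k\,\frac{(\ell)_k\,(4k-\ell)_k}{(4k)_{2k}},\qquad H_0=1 .$$
Counting ordered $2k$-tuples of distinct participants gives $E[H_k]=(1-g^2)^k$. If $H_k\neq0$, all its factors are positive and $(\ell-j)(4k-\ell-j)\le(2k-j)^2$. So
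$$0\le H_k\le\prod_{j=0}^{k-1}\Big(1+\frac1{4k-2j-1}\Big)\le e^{1/2}<2 .$$

Compute $W_m=\sum_{k=m-1}^{2m-2}H_k$ from one block of $8m$ participants. Then $E[W_m^2]\le2mE[W_m]\le2m^2(1-g^2)^{m-1}$. Let $\bar D$ and $\bar R$ be averages over two further, separate blocks of size $m$. They have means $g$ and $g\delta$, and second moments at most $g^2+1/m$. Set $F_m=W_m\bar D\bar R$. Independence of the blocks and a geometric sum give both claims. ∎

**Screening.** A *screen* of size $k$ and tolerance $c\ge1$ enrolls $k$ new fair-coin participants and computes $S=\sum_iD_i$. It retains the profile with probability $\omega=(1+S^2/(ck))^{-1}$. We have $E[S^2]\le k+k^2g^2$, and $P(S<kg/2)\le4/(kg^2)$ by Chebyshev's inequality. Hence
$$E[1/\omega\mid x]\le1+\frac{1+kg^2}{c},\qquad E[\omega\mid x]\le8c\min\Big\{1,\frac1{kg^2}\Big\}.\tag{8}$$

Before sampling $F_m$, apply any number of screens of sizes at most $m$, one per wave. Give the $j$-th screen from the end tolerance $4j^2$. Set $\tilde F_m=0$ if the profile is dropped, and $\tilde F_m=F_m/\prod_j\omega_j$ otherwise.

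The blocks are independent given $x$, so $E[\tilde F_m\mid x]=E[F_m\mid x]$. Because $\sum_j1/(4j^2)<1/2$,
$$E[\tilde F_m^2\mid x]=E[F_m^2\mid x]\prod_jE[1/\omega_j\mid x]\le E[F_m^2\mid x]\,e^{(1+mg^2)/2}\le Ce^{-mg^2/4}.\tag{9}$$
The constant does not depend on the number of screens.

**Combining levels.** Fix an accuracy $\eta\in(0,1]$. Let $m^*$ be the least power of two with $(m^*\kappa^2)^\rho\ge1/\eta$. Then $m^*\kappa^2\le2\eta^{-1/\rho}$. For $m=1,2,4,\dots,m^*$, write $y=m\kappa^2$ and set
$$J_m=\lceil\eta^{-2}y^{-1/2}\rceil\ \ (y\le1),\qquad J_m=\lceil\eta^{-2}y^{-\rho}\rceil\ \ (y>1).$$
The quantities being rounded are at least $1/2$, so rounding at most doubles them.

At each level, average $\tilde F_m$ over $J_m$ fresh profiles. Let $\hat\tau$ be the sum of these averages. All profiles are processed in parallel, and levels with $y\le1$ use no screens.

The means in Lemma 2 telescope, so
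$$|E\hat\tau-\tau|\le E[e^{-m^*g^2}]\le E[(m^*g^2)^{-\rho}]\le2\eta .$$
By (9),
$$\operatorname{Var}\hat\tau\lesssim\eta^2\sum_{y\le1}y^{1/2}+\eta^2E\Big[(\kappa/g)^p\sum_m(mg^2)^\rho e^{-mg^2/4}\Big]\lesssim\eta^2,$$
because the inner dyadic sum is bounded uniformly in $g$.

Thus **the mean squared error is $O(\eta^2)$ for every choice of screen sizes**. Levels with $y\le1$ enroll $\lesssim\kappa^{-2}\eta^{-2}\sum_{y\le1}y^{1/2}\lesssim\kappa^{-2}\eta^{-2}$ participants. It remains to choose screens that control enrollment for $y>1$.

### E.3 A Fixed Number of Waves

Write $s=s_B$ and $k_b=\lceil\kappa^{-2}y^{s_b/s}\rceil$, so that $k_b\le k_B=m$. Use a screen of size $k_b$ in wave $b<B$, and sample $F_m$ in wave $B$.

By (8) and $\min\{1,1/t\}\le t^{-\rho}$, a random profile reaches wave $b+1$ with probability $\lesssim y^{-\rho s_b/s}$. This also holds for $b=0$. Since $s_{b+1}-\rho s_b=\rho$, its expected enrollment in each wave is $\lesssim\kappa^{-2}y^{\rho/s}$. Multiplying by $J_m$ and summing, the total expected enrollment is at most a constant times
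$$\kappa^{-2}\eta^{-2}\Big(1+\sum_{1<y\le m^*\kappa^2}y^{\rho(1/s-1)}\Big)\lesssim\kappa^{-2}\begin{cases}\eta^{-2},&s>1,\\ \eta^{-2}\log(e/\eta),&s=1,\\ \eta^{-1-1/s},&s<1.\end{cases}$$
The budget is met by taking $\eta^2$ to be a large constant times $\nu^{-1}$, $\nu^{-1}\log(2\nu)$ or $\nu^{-2s/(1+s)}$ respectively. This completes the proof of Theorem 4. ∎

### E.4 The Upper Bound in Corollary 1

Let $p=1$ and $a_j=2^j+j-1$. Then $a_0=0$ and $a_{j+1}/2-a_j=1-j/2$. At a level with $y>1$, set $k_j=m2^{-a_j}$, and let $j(m)$ be the largest $j$ with $k_j\kappa^2\ge1$. Apply screens of sizes $k_{j(m)},\dots,k_1$ in that order, and then sample $F_m$ as stage $0$.

Define $f(k)=E\min\{1,1/(kg^2)\}$ if $k\kappa^2\ge1$, and $f(k)=1$ otherwise. Summing over all integer powers of two,
$$\sum_k(k\kappa^2)^{1/2}f(k)\le C+E\Big[\frac\kappa g\sum_k\min\{(kg^2)^{1/2},(kg^2)^{-1/2}\}\Big]\le C'.\tag{10}$$

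Stage $j$ enrolls at most $10k_j$ participants. By (8), it is reached with probability $\lesssim(j+1)^2f(k_{j+1})$. Moreover,
$$J_mk_j\le2\kappa^{-2}\eta^{-2}y^{1/2}2^{-a_j}=2\kappa^{-2}\eta^{-2}\,2^{1-j/2}\,(k_{j+1}\kappa^2)^{1/2}.$$
For fixed $j$, distinct levels give distinct values of $k_{j+1}$. By (10), the total expected enrollment is therefore
$$\lesssim\kappa^{-2}\eta^{-2}\sum_{j\ge0}(j+1)^22^{-j/2}\lesssim\kappa^{-2}\eta^{-2}.$$

Take $\eta^2=C/\nu$ with $C\ge1$ large. Then $y\le2\nu$ at every level. If $j(m)\ge1$, then $2^{j(m)}\le a_{j(m)}\le\log_2(2\nu)$. So the design uses at most $1+\log_2\log_2(2\nu)$ waves. ∎

### E.5 The Upper Bound in Corollary 2

At each level with $y>1$, use a single screen of a different form. Encourage $k=\lceil\sqrt m\rceil$ participants, and let $S\sim\mathrm{Bin}(k,g)$ count those who take treatment. Retain the profile with probability $\omega=2/((S+1)(S+2))$. Binomial moments give
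$$E[\omega\mid x]\le\frac{2}{(k+1)(k+2)g^2}\le\frac2{mg^2},\qquad E[1/\omega\mid x]\le(1+kg)^2\lesssim1+mg^2 .$$
So (9) still holds, and the mean squared error is $O(\eta^2)$.

A random profile is retained with probability $\lesssim y^{-\rho}$, so its expected enrollment is $\lesssim\kappa^{-2}(y^{1/2}+y^{1-\rho})$. The total is at most a constant times
$$\kappa^{-2}\eta^{-2}\Big(1+\sum_{1<y\le m^*\kappa^2}\big(y^{(1-p)/2}+y^{1-p}\big)\Big).$$
This is of order $\kappa^{-2}\eta^{-2}$ for $p>1$, $\kappa^{-2}\eta^{-2}\log(e/\eta)$ for $p=1$, and $\kappa^{-2}\eta^{-2/p}$ for $p<1$. Solving for $\eta$ proves the claim. ∎

## Appendix F. Limitations

Our designs need two things that [1] does not: the ability to recruit by covariates, and a known sign for the compliance score. We treat screening on covariates as free, and approximate matching introduces the bias described in Remark 1.

Budgets hold in expectation, and a family in a weak stratum can be large. The finite-wave designs use $p$ and $\kappa$, although BRIV does not. At the threshold $s_B=1$, a logarithmic gap remains between our bounds. The results are theoretical, and we have not evaluated the designs empirically.
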